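# Sampling GMRFs by Few Tree Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of iterations that subgraph correction needs on a given graph is investigated. The model parameters are worst-case, while the tree and the splitting are chosen optimally at every iteration. We show that this number is governed by *bridge-depth*, a graph parameter from the theory of kernelization. On a graph of bridge-depth $d$, any accuracy can be reached in $d$ iterations. With fewer than $cd^{1/11}$ iterations, or fewer than $d/(3w+3)$ when the tree-width is $w$, some models admit almost no progress. Consequently, the iteration count of every minor-closed class of graphs grows as $1$, $\log n$, $\sqrt n$ or $n$, and we identify the classes of each kind. On grids, the lower bound holds for polynomially conditioned models and extends to subgraphs with low tree-width or small feedback vertex sets.

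## 1 Introduction and Background

Gaussian Markov random fields (GMRFs) on trees can be sampled in linear time. The subgraph correction algorithm of Liu, Kosut and Willsky [1] turns a tree sampler into an iterative sampler for loopy graphs. Its authors observe fast convergence for random parameters on cycles, and even on grids, and they suggest changing the subgraph between iterations. This paper asks how much can be guaranteed by the topology alone: *on which graphs do a few well-chosen tree corrections work for every choice of parameters?*

Earlier analyses concern particular splittings or particular kinds of parameters. The rate bounds in [1] depend on the eigenvalues of the information matrix. General splittings are treated in [2, 3], and sequences of subgraphs in [2]. The corresponding algorithm for the mean [4] converges for arbitrary sequences of subgraphs in walk-summable models [5]. We know of no earlier lower bound that covers all sequences of tree splittings.

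The closest earlier result concerns regression. Kelner, Koehler, Meka and Rohatgi [6] show that the tree-width of a GMRF determines whether the Lasso can always be preconditioned. Their hard models are linear circuits on grids, transferred to other graphs through minors, and our treatment of grids and minors follows that strategy. The use of stiff edges to simulate contraction goes back to Colin de Verdière [7].

Tree-width does not answer our question. A chain of triangles has tree-width two and a complete binary tree has tree-width one, but the first needs about $\log_2 n$ corrections and the second needs one. The right parameter is the bridge-depth of Bougeret, Jansen and Sau [8], which they introduced to characterize polynomial kernels for Vertex Cover. Our upper bound is a variant of nested dissection [9]. The main work is the converse. We compute the iteration count exactly on a recursive family of graphs, and we show that this family and the grids are the only obstructions.

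## 2 Sampling GMRFs by a Sequence of Trees

Let $G=(V,\mathcal E)$ be a simple graph with $n\ge1$ nodes. A *model on $G$* is a matrix $J\succ0$ with $J_{ij}=0$ for all distinct non-adjacent $i,j$. Together with a potential vector $\mathbf h$, it defines the target $\mathcal N(\boldsymbol\mu,\Sigma)$, where $\Sigma=J^{-1}$ and $\boldsymbol\mu=\Sigma\mathbf h$. We write $B[S]$ for a principal submatrix and $\kappa(J)$ for the condition number.

A symmetric splitting $J=M-K$ is *admissible* if $M+K\succeq0$, or equivalently $0\prec M^{-1}\preceq2\Sigma$. It is a *tree splitting* if, in addition, $M$ is a model on a spanning forest of $G$.

> **Algorithm 1** Sampling by a Sequence of Corrections (cf. [1, 2])
>
> **Input:** $J$, $\mathbf h$, an initial state $\mathbf x^{(0)}$, and admissible splittings $J=M_i-K_i$.
>
> For $i=1,\dots,t$:
> 1. Draw $\mathbf e^{(i)}\sim\mathcal N(0,M_i+K_i)$ independently.
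> 2. Set $\mathbf x^{(i)}=M_i^{-1}(\mathbf h+K_i\mathbf x^{(i-1)}+\mathbf e^{(i)})$.

When $K_i\succeq0$, this is the step of [1]: perturb the potential vector by noise of covariance $K_i$, then sample from the subgraph. In general, $M_i+K_i$ is the only noise covariance that preserves the target, so admissibility cannot be relaxed.

With $R=(I-M_t^{-1}J)\cdots(I-M_1^{-1}J)$, the mean and covariance of the sample satisfy
$$\boldsymbol\mu^{(t)}-\boldsymbol\mu=R(\boldsymbol\mu^{(0)}-\boldsymbol\mu),\qquad \Sigma^{(t)}-\Sigma=R(\Sigma^{(0)}-\Sigma)R^T.$$
We measure the error by
$$\|R\|_J=\|(I-P_t)\cdots(I-P_1)\|,\qquad P_i=J^{1/2}M_i^{-1}J^{1/2}.\tag{1}$$
Since $0\prec P_i\preceq2I$, we have $\|R\|_J\le1$. From a deterministic start, $\|R\|_J^2$ is the largest fraction of its variance that a linear statistic still lacks.

Define
$$\rho_t(G)=\sup_{J}\ \inf_{M_1,\dots,M_t}\|R\|_J,\qquad N(G)=\min\{t:\rho_t(G)<1\},$$
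where $J$ ranges over models on $G$ and the $M_i$ range over tree splittings of $J$. We call $N(G)$ the *correction number*. With fewer iterations, some models leave a statistic with an arbitrarily small fraction of its variance, however the trees are chosen.

**Lemma 1.** *If $\mathbf u\ne0$ and $\sum_i\mathbf u^TM_i^{-1}\mathbf u\le\theta\,\mathbf u^T\Sigma\mathbf u$, then $\|R\|_J\ge1-\sqrt{2t\theta}$.*

*Proof.* Let $\mathbf g$ be the unit vector along $\Sigma^{1/2}\mathbf u$. Then $\sum_i\|P_i\mathbf g\|^2\le2\sum_i\mathbf g^TP_i\mathbf g\le2\theta$. The matrices $Q_i=I-P_i$ have norm at most one, and
$$\mathbf g-Q_t\cdots Q_1\mathbf g=\sum_iQ_t\cdots Q_{i+1}P_i\mathbf g.$$
By Cauchy–Schwarz, this vector has norm at most $\sqrt{2t\theta}$. ∎

The freedom to choose the entries of $M_i$ is needed. Let $L$ be the Laplacian of a connected graph with a cycle, and let $J=L+\epsilon I$. For each spanning forest, the edge-by-edge splitting of [1] has a matrix $K\succeq0$ that is independent of $\epsilon$, with $\mathbf 1^TK\mathbf 1>0$. Hence $M\succeq L+K\succ0$, while $\mathbf 1^T\Sigma\mathbf 1=n/\epsilon$. By Lemma 1, no fixed number of those splittings makes uniform progress.

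## 3 Theoretical Results

We first state the results. They are proved in Sections 4–6.

The bridge-depth $\operatorname{bd}(G)$ is defined recursively [8]. It is zero for the empty graph, and it is the maximum over the components for a disconnected graph. For connected $G$, contract all bridges (edges on no cycle) to obtain $G'$, and put
$$\operatorname{bd}(G)=1+\min_v\operatorname{bd}(G'-v).$$
Forests have bridge-depth one and cycles have bridge-depth two. We write $\operatorname{tw}(G)$ for the tree-width.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every graph $G$,*
$$\max\left\{\frac{\operatorname{bd}(G)}{3(\operatorname{tw}(G)+1)},\ c\operatorname{bd}(G)^{1/11}\right\}\le N(G)\le\operatorname{bd}(G).$$

The upper bound holds in a stronger form.

**Proposition 1.** *If $d=\operatorname{bd}(G)$, then $\rho_d(G)=0$. This remains true if all splittings must have $K_i\succeq0$.*

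A *tower of height $0$* is a single node. A *tower of height $k$* is formed from two disjoint towers of height $k-1$, called its *halves*. Choose a node $a$ in one half and a node $b$ in the other, and add a new node $u$ and the *top triangle* $abu$.

A *triangle chain* is a path with a new node joined to the two ends of each edge. The chain with $2^k-1$ triangles is a tower of height $k$.

**Proposition 2.** *A tower $H$ of height $k$, which has $n=2^{k+1}-1$ nodes, satisfies*
$$N(H)=\operatorname{bd}(H)=k+1=\log_2(n+1).$$
*Thus $\rho_k(H)=1$ and $\rho_{k+1}(H)=0$.*

The next result also limits the trade-off, raised in [1], between the number of iterations and the complexity of the subgraphs. Put $s=1$ for forests, $s=f+1$ for subgraphs with a feedback vertex set (FVS) of size $f$, and $s=w+1$ for subgraphs of tree-width $w$.

**Proposition 3.** *For $\ell\ge12$, the $\ell$-by-$\ell$ grid has correction number between $\lfloor\ell/12\rfloor$ and $4\ell$. For every $\delta\in(0,1)$, it carries a model with $\kappa(J)\le(\ell/\delta)^{O(1)}$ on which any $t$ admissible splittings with $st<\lfloor\ell/12\rfloor$ give $\|R\|_J\ge1-\delta$.*

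Together, these results classify the minor-closed classes.

**Corollary 1.** *Let $\mathcal G$ be a minor-closed class containing a nonempty graph. The largest correction number of a graph in $\mathcal G$ with at most $n$ nodes is as follows.*

| The class $\mathcal G$ | Correction number |
|---|---|
| omits some triangle chain | $\Theta(1)$ |
| contains all triangle chains but omits some planar graph | $\Theta(\log n)$ |
| contains all planar graphs but omits some graph | $\Theta(\sqrt n)$ |
| contains all graphs | $\Theta(n)$ |

All the lower bounds remain valid for trees that are not subgraphs of $G$. They even allow $M_i^{-1}$ to be the marginal covariance of a tree model with hidden nodes.

## 4 On Selecting the Trees

We use three facts from [8, Proposition 3.2].

- **(B1)** Bridge-depth does not increase under taking minors. It is unchanged when all bridges are contracted.
- **(B2)** A connected graph $G$ contains a tree $T$, possibly a single node, whose edges are all bridges of $G$ and for which $\operatorname{bd}(G-V(T))=\operatorname{bd}(G)-1$.
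- **(B3)** $\operatorname{bd}(G)\le|X|+\operatorname{bd}(G-X)$ for every node set $X$.

*Proof of Proposition 1.* Let $\mathcal C(G)$ be the closure of the set of covariances of models on spanning forests of $G$. We show by induction on $n$ that
$$\Sigma=B_1+\dots+B_d,\qquad B_i\in\mathcal C(G),\qquad\sum_i\operatorname{rank}B_i=n.\tag{2}$$
If $G$ is disconnected, take direct sums over the components, using zero matrices where needed.

If $G$ is connected, take $T$ from (B2) and put $W=V\setminus V(T)$. For $\mathbf x\sim\mathcal N(0,\Sigma)$, let $B_1$ be the covariance of $\mathbb E[\mathbf x\mid\mathbf x_T]$, which has rank $|V(T)|$. The remainder $\Sigma-B_1$ is $J[W]^{-1}$ padded with zeros. By induction it splits into $d-1$ terms of total rank $|W|$. The padded terms lie in $\mathcal C(G)$, because the nodes of $T$ can be made independent with variances tending to zero.

It remains to show that $B_1\in\mathcal C(G)$. Deleting the edges of $T$ leaves one component $V_a$ for each node $a$ of $T$. Hence the marginal of $\mathbf x_T$ is a model on $T$, and $\mathbb E[x_i\mid\mathbf x_T]=\alpha_ix_a$ for $i\in V_a$, with $\alpha_a=1$. Since $\mathcal C(G)$ is closed, we may perturb the $\alpha_i$ to be nonzero.

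Choose a spanning tree of each $V_a$ rooted at $a$, and let $\pi(i)$ be the parent of $i$. Draw $\mathbf x_T$ from its marginal, and put
$$x_i=(\alpha_i/\alpha_{\pi(i)})\,x_{\pi(i)}+\epsilon g_i\qquad(i\in W),$$
with independent standard Gaussians $g_i$. This is a model on a spanning tree of $G$, and its covariance tends to $B_1$ as $\epsilon\to0$. This proves (2).

Write $J^{1/2}B_iJ^{1/2}=Z_iZ_i^T$, where $Z_i$ has $\operatorname{rank}B_i$ columns. By (2), the matrix $Z=[Z_1\ \cdots\ Z_d]$ is square and $ZZ^T=I$. So the $Z_iZ_i^T$ are mutually orthogonal projections with sum $I$, and $\prod_i(I-Z_iZ_i^T)=0$.

Finally, choose nonsingular forest covariances $B_i'\to B_i$, and set
$$M_i=\max\{1,\|J^{1/2}B_i'J^{1/2}\|\}\,(B_i')^{-1}.$$
Then $M_i\succeq J$ and $M_i^{-1}\to B_i$, so the norm in (1) tends to zero. ∎

By (2), a centered sample is exactly a sum of $d$ independent, possibly degenerate, tree samples. Proposition 1 counts iterations only. Computing these splittings requires a sparse elimination, and their entries can be large.

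## 5 On Models That Defeat Every Selection

**Separable Covariances** The lower bounds use just one property of the subgraphs. Call $B\succeq0$ *$s$-separable* if, for every index set $S$ with $|S|\ge2$,
$$B[S]=F+D,\qquad F,D\succeq0,\qquad\operatorname{rank}F\le s,\tag{3}$$
where $D$ is block diagonal for some partition of $S$ into sets of size at most $|S|/2$.

Each subgraph in the three families of Proposition 3 has a set $X$ of at most $s$ nodes whose removal leaves at most $|S|/2$ nodes of $S$ in each component. This is the standard centroid or central-bag separator, with the FVS added where there is one. Conditioning on $\mathbf x_X$ shows that the covariance of any model on such a subgraph is $s$-separable.

Separability is preserved by nonnegative scaling and by taking principal submatrices. It is also preserved by limits, since $0\preceq F,D\preceq B[S]$ and there are finitely many partitions.

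Let $\tau(G)$ be the least $t$ for which there is a constant $c>0$ such that every model on $G$ admits 1-separable matrices $B_1,\dots,B_t$ with
$$c\Sigma\preceq B_1+\dots+B_t\preceq\Sigma.\tag{4}$$

**Lemma 2.** $\tau(G)\le N(G)$.

*Proof.* Suppose that $\rho_t(G)<\rho<1$. Every model then has tree splittings with $\|R\|_J\le\rho$. Lemma 1 and admissibility give
$$\frac{(1-\rho)^2}{2t}\,\Sigma\preceq\sum_iM_i^{-1}\preceq2t\,\Sigma.$$
Take $B_i=M_i^{-1}/(2t)$. ∎

We bound $\tau$ from below, which also gives the extension to arbitrary trees with hidden nodes.

**Minors** Recall that a minor $H$ of $G$ is represented by disjoint connected *branch sets* in $G$, one for each node of $H$, with an edge between two of them whenever the corresponding nodes are adjacent. We identify each node of $H$ with one node of its branch set. The following lemma is a version of the transfer argument in [6, 7].

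**Lemma 3.** *If $H$ is a minor of $G$ and $J$ is a model on $H$, then there is a model $J'$ on $G$ with*
$$J^{-1}\preceq (J')^{-1}[V(H)]\preceq2J^{-1},\qquad\kappa(J')\le36n^7\kappa(J)^2.$$
*In particular, $\tau(H)\le\tau(G)$.*

*Proof.* Scale so that $I\preceq J\preceq\kappa I$. Form a symmetric matrix $Q$ on $V$ by placing $J_{aa}$ at node $a$, and placing $J_{ab}$ on one edge between the branch sets of $a$ and $b$. If the columns of $\Phi$ are the indicators of the branch sets, then $\Phi^TQ\Phi=J$, $\|Q\|\le n\kappa$ and $\|\Phi\|\le\sqrt n$.

Choose a spanning tree in each branch set. Let $\mathbf x^TL\mathbf x$ be the sum of $(x_i-x_j)^2$ over the edges of these trees, plus the sum of $x_i^2$ over the nodes in no branch set. Write $\mathbf x=\Phi\boldsymbol\xi+\mathbf v$, where $\boldsymbol\xi$ is the restriction of $\mathbf x$ to $V(H)$. Then $\|\mathbf v\|^2\le n^2\,\mathbf x^TL\mathbf x$, and
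$$\mathbf x^TQ\mathbf x\ge\boldsymbol\xi^TJ\boldsymbol\xi-2n^{3/2}\kappa\|\boldsymbol\xi\|\|\mathbf v\|-n\kappa\|\mathbf v\|^2\ge\tfrac12\boldsymbol\xi^TJ\boldsymbol\xi-3n^3\kappa^2\|\mathbf v\|^2.$$
Hence $J'=Q+4n^5\kappa^2L$ satisfies
$$\mathbf x^TJ'\mathbf x\ge\tfrac12\boldsymbol\xi^TJ\boldsymbol\xi+\|\mathbf v\|^2.$$
When $\mathbf v=0$, we have $\mathbf x^TJ'\mathbf x=\boldsymbol\xi^TJ\boldsymbol\xi$. So the Schur complement of $J'$ onto $V(H)$ lies between $J/2$ and $J$. Also $J'\succeq I/(4n)$ and $\|J'\|\le9n^6\kappa^2$. For the last assertion, apply (4) to $J'$ and use the matrices $B_i[V(H)]/2$. ∎

**Towers** We force one node of each triangle to be the average of the other two. A tree covariance then acts only along vectors with disjoint supports. Giving each level of the tower its own scale forces $k+1$ of these supports to overlap.

*Proof of Proposition 2.* Deleting $a$ from the top triangle leaves a subgraph of one half, and the other half with a pendant edge. By (B1), (B3) and induction, $\operatorname{bd}(H)\le k+1$. It therefore suffices to prove $\tau(H)\ge k+1$. Suppose that (4) holds on $H$ for some $t$ and $c$.

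*Step 1: the model.* A triangle $\Delta=abu$ has level $j(\Delta)=j$ if it is the top triangle of a height-$j$ tower in the construction of $H$. Put
$$y_\Delta=x_u-\tfrac12(x_a+x_b),\qquad z_\Delta=x_a-x_b.$$
Fix a node $o$. The $n$ linear forms $y_\Delta$, $z_\Delta$ and $x_o$ are a basis, since they vanish together only at zero. For $\lambda>1$ and $\gamma>0$, make them independent centered Gaussians with standard deviations $\gamma$, $\lambda^{j(\Delta)}$ and $\lambda^{k+1}$, respectively. Each form is supported on a clique, so this is a model on $H$.

Let $\gamma\to0$. By compactness, (4) also holds for the limiting covariance $\Sigma$, whose range is
$$U=\{\mathbf x:y_\Delta=0\text{ for all }\Delta\}.$$
In particular, each $B_i$ has range in $U$.

*Step 2: clusters.* Apply (3) to $B_i$ and a triangle $\Delta$. Here $D$ is diagonal. The form $y_\Delta$ has variance zero under $B_i$ and has three nonzero coefficients, so $D=0$. Thus $B_i[\Delta]$ has rank at most one.

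Call the components of the subgraph induced by $\{v:(B_i)_{vv}>0\}$ the *clusters* of $B_i$. Every edge lies in a triangle, so adjacent nodes of a cluster $C$ have correlation $\pm1$. Hence $B_i[C]$ has rank one. Let $\boldsymbol\phi_{i,C}$ span its range, extended by zero outside $C$. The range of $B_i$ lies in the span of these vectors.

Each $\boldsymbol\phi_{i,C}$ is the restriction to $C$ of a vector in the range of $B_i$. That vector vanishes outside the clusters, and a triangle meets at most one cluster of $B_i$. Therefore $\boldsymbol\phi_{i,C}\in U$.

*Step 3: a matching.* Let $\Xi$ map $\mathbf x$ to the $\nu=2^k$ coordinates $\lambda^{-j(\Delta)}z_\Delta$ and $\lambda^{-k-1}x_o$. This map is injective on $U$, and $\Xi\Sigma\Xi^T=I$. Scale $\boldsymbol\phi_{i,C}$ so that $\boldsymbol\psi_{i,C}=\Xi\boldsymbol\phi_{i,C}$ is a unit vector.

For fixed $i$, the vectors $\boldsymbol\psi_{i,C}$ have disjoint supports, so they are orthonormal. The matrix $\Xi B_i\Xi^T\preceq I$ has range in their span. Consequently,
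$$cI\preceq\sum_i\Xi B_i\Xi^T\preceq\sum_{i,C}\boldsymbol\psi_{i,C}\boldsymbol\psi_{i,C}^T.$$

There are at most $tn$ pairs $(i,C)$. By the Cauchy–Binet formula, some $\nu$ of the vectors have a determinant of magnitude at least $c^{\nu/2}2^{-tn/2}$. One term in the expansion of this determinant has magnitude at least
$$\theta=c^{\nu/2}\,2^{-tn/2}/\nu!.$$
All factors of that term have magnitude at most one, so each has magnitude at least $\theta$. We have thus matched the coordinates to *distinct* pairs $(i,C)$, in such a way that $\boldsymbol\psi_{i,C}$ has magnitude at least $\theta$ in its matched coordinate. Since $\theta$ does not depend on $\lambda$, we may take $\lambda>2n/\theta$.

*Step 4: overlap.* Each $\boldsymbol\phi_{i,C}$ changes by at most $\lambda^j$ along an edge of a level-$j$ triangle. It therefore varies by at most $n\lambda^j$ on a height-$j$ tower in the construction.

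The vector matched to $o$ has magnitude at least $\theta\lambda^{k+1}>n\lambda^k$ at $o$. It vanishes nowhere, so its cluster is all of $H$.

The vector matched to a level-$j$ triangle $abu$ has magnitude at least $\theta\lambda^j/2>n\lambda^{j-1}$ at $a$ or at $b$. Its cluster therefore contains one of the two halves joined by that triangle.

Start from $H$, and repeatedly pass to a half contained in the cluster matched to the current top triangle. After $k$ steps we reach a single node. This node lies in the clusters of $k+1$ distinct pairs, including the pair matched to $o$. The clusters of any one $B_i$ are disjoint, so $t\ge k+1$. ∎

**Grids** On grids we use a subspace in which no nonzero vector is concentrated on half of the coordinates. Let $k\ge1$, $m=4k$ and $\eta=1/(200k^{3/2})$.

**Lemma 4.** *There is an $m\times k$ matrix $A$ with entries in $[-1,1]$ that has the following property. Suppose that $AA^T\preceq\Gamma\preceq2AA^T+\beta I$, that $B_1,\dots,B_t\preceq2\Gamma$ are $s$-separable, and that $st<k$. Then some $\mathbf u\ne0$ satisfies*
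$$\sum_i\mathbf u^TB_i\mathbf u\le18\,t\,k^2\eta^{-4}\beta\ \mathbf u^T\Gamma\mathbf u.$$

*Proof.* Draw the entries independently and uniformly from $[-1,1]$. A unit vector $\mathbf x$ has an entry of magnitude at least $k^{-1/2}$. Hence a row $\mathbf a$ satisfies $|\mathbf a\cdot\mathbf x|\le2\eta$ with probability at most $2\eta\sqrt k$.

The unit sphere has an $(\eta/\sqrt k)$-net with at most $(3\sqrt k/\eta)^k$ points. The probability that the inequality holds for some net point and some $2k$ rows is at most
$$(3\sqrt k/\eta)^k\,2^{4k}\,(2\eta\sqrt k)^{2k}=(192\,\eta k^{3/2})^k<1.$$
Rows have norm at most $\sqrt k$. We can therefore fix $A$ so that any $2k$ of its rows form a matrix with smallest singular value at least $\eta$.

Write $B_i=F_i+D_i$ as in (3), and let $\mathbf v$ be a unit vector supported on one block of $D_i$. At least $2k$ rows lie outside that block, and $\|A\|\le2k$. So there is a vector $\tilde{\mathbf v}$ that agrees with $\mathbf v$ on the block, with $A^T\tilde{\mathbf v}=0$ and $\|\tilde{\mathbf v}\|\le3k/\eta$. Then
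$$\mathbf v^TD_i\mathbf v\le\tilde{\mathbf v}^TD_i\tilde{\mathbf v}\le2\tilde{\mathbf v}^T\Gamma\tilde{\mathbf v}\le18\beta k^2/\eta^2.$$
Thus $\|D_i\|\le18\beta k^2/\eta^2$.

Since $st<k$, the range of $A$ contains a unit vector $\mathbf u$ annihilated by every $F_i$. It satisfies $\mathbf u^T\Gamma\mathbf u\ge\eta^2$, and the claim follows. ∎

Taking $\Gamma=AA^T+\beta I$ with $\beta\to0$ shows that the complete graph on $4k$ nodes has $\tau\ge k$.

*Proof of Proposition 3.* Delete a middle row and a middle column, and recurse. By (B3), the bridge-depth is at most $4\ell$.

For the lower bounds, put $k=\lfloor\ell/12\rfloor$. We build a planar circuit that multiplies by $A$. It has variables $p_{0j}$, $q_{i0}$, $p_{ij}$, $q_{ij}$ and $r_{ij}$, for $1\le i\le m$ and $1\le j\le k$. Define
$$\begin{aligned}
e_{ij}&=r_{ij}-p_{i-1,j}-q_{i,j-1},\\
e'_{ij}&=p_{ij}-r_{ij}+q_{i,j-1},\\
e''_{ij}&=q_{ij}-r_{ij}-(A_{ij}-1)p_{i-1,j}.
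\end{aligned}$$
Make $p_{0j},q_{i0},e_{ij},e'_{ij},e''_{ij}$ independent centered Gaussians. The $p_{0j}$ have variance one, and the others have variance $\sigma^2\le1$. The change of variables is triangular with unit diagonal. It therefore defines a model on the graph $H$ that has one triangle for each displayed form.

This graph is a minor of the $3m$-by-$3k$ grid, and hence of the $\ell$-by-$\ell$ grid. To see this, cut the former into 3-by-3 cells, with $i$ increasing eastward and $j$ northward. Assign the center of cell $(i,j)$ to $r_{ij}$. Assign the midpoints of its west, east, south and north sides to $p_{i-1,j}$, $p_{ij}$, $q_{i,j-1}$ and $q_{ij}$. Add each corner to the branch set of an adjacent midpoint.

Eliminating $r_{ij}$ gives
$$p_{ij}=p_{i-1,j}+e_{ij}+e'_{ij},\qquad q_{ij}=q_{i,j-1}+A_{ij}p_{i-1,j}+e_{ij}+e''_{ij}.$$
Each independent Gaussian thus has a coefficient of magnitude at most one in every $p_{ij}$ and $q_{ij}$, and at most two in every $r_{ij}$. The change of variables and its inverse both have norm at most $2\ell^2$, so the model has condition number at most $16\ell^8/\sigma^2$. The outputs $q_{1k},\dots,q_{mk}$ have covariance between $AA^T$ and $AA^T+\sigma^2\ell^3I$.

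Transfer this model to the grid by Lemma 3. The covariance $\Gamma$ of the outputs then satisfies the hypothesis of Lemma 4 with $\beta=2\sigma^2\ell^3$. Letting $\sigma\to0$ shows that the grid has $\tau\ge k$.

For the quantitative statement, apply Lemma 4 to the principal submatrices of the $M_i^{-1}$ on the outputs, and extend $\mathbf u$ by zero. Lemma 1 gives
$$1-\|R\|_J\le\sqrt{72}\,tk\,\eta^{-2}\ell^{3/2}\sigma\le\ell^7\sigma.$$
Take $\sigma=\delta/\ell^7$. The condition number is then $(\ell/\delta)^{O(1)}$ by Lemma 3. ∎

## 6 On Graphs of Large Bridge-Depth

It remains to find a tower or a grid in every graph of large bridge-depth. Bridge-depth is bounded in [8] in terms of the longest doubled path that occurs as a minor. That bound is too weak for our purpose, because long triangle chains force only logarithmically many iterations. We instead adapt the induction used for tree-depth in [10, Theorem 4.1]. The additional difficulty is that two towers must be joined by a triangle, whereas two trees can be joined by any path.

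**Lemma 5.** *If $\operatorname{tw}(G)\le w$ and no tower of height $k$ is a minor of $G$, then $\operatorname{bd}(G)\le3(w+1)k$.*

*Proof.* A *$k$-copy* is a family of branch sets representing a tower of height $k$. A *$k$-set* is a connected node set containing a $k$-copy. We use three facts.

1. Disjoint connected subsets of a connected set can be enlarged to a partition of it into connected sets. In particular, every $k$-set is partitioned by some $k$-copy.
2. Let $S$ and $S'$ be branch sets of two disjoint $k$-copies, one from each, and let $Z$ be a connected set disjoint from both copies. If $S,S',Z$ are pairwise adjacent, then the two copies and $Z$ form a $(k+1)$-copy.
3. In a graph of tree-width at most $w$, if a family of connected sets has no $j+1$ pairwise disjoint members, then some set of at most $j(w+1)$ nodes meets every member [11].

We use induction on $k$. For $k=0$ the graph is empty. Assume the lemma for $k$, and let $G$ have no $(k+1)$-copy. By (B1), we may assume that $G$ is connected and bridgeless. Call a connected set *large* if it contains three disjoint $k$-sets.

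*Claim.* Let $Y$ be large, and let $p\ne q$ be nodes of $Y$. After possibly exchanging $p$ and $q$, the set $Y$ contains a $k$-copy with a branch set $S\ni p$, and a connected set $Z\ni q$ that is adjacent to $S$ and disjoint from the copy.

To prove the claim, partition $Y$ into $k$-sets $Y_1,Y_2,Y_3$, each partitioned by a $k$-copy.

Suppose first that some $p$–$q$ path $P$ in $Y$ misses a part, say $Y_1$. Take a shortest path $P'$ in $Y$ from $Y_1$ to $P$. Name the ends of $P$ so that $P'$ ends at a node $v\ne q$. Add $P'$ and the segment of $P$ from $p$ to $v$ to the branch set in which $P'$ starts. This gives $S$, and the rest of $P$ is $Z$.

Otherwise, every $p$–$q$ path in $Y$ meets all three parts. Then $p$ and $q$ lie in distinct non-adjacent parts, say $Y_1$ and $Y_3$, and both of these are adjacent to $Y_2$. If a single branch set $S_0$ in $Y_2$ is adjacent to both, take the copy in $Y_2$, with $S=S_0\cup Y_1$ and $Z=Y_3$.

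In the remaining case, $Y_1$ and $Y_3$ are adjacent to the branch sets of two distinct nodes of the tower in $Y_2$. Take a shortest path between these nodes in the tower, and delete the three edges of the triangle containing its first edge. Every cycle of a tower is a triangle, so this leaves three components, with the two nodes in different ones.

Hence $Y_2$ splits into pairwise adjacent connected sets $X_1,X_2,X_3$, with $X_1$ adjacent to $Y_1$ and $X_3$ adjacent to $Y_3$. Add $X_1$ to an adjacent branch set in $Y_1$, and add $X_3$ to one in $Y_3$. Fact 2, with $Z=X_2$, gives a $(k+1)$-copy. This contradiction proves the claim.

Next we show that no two large sets are disjoint. Otherwise, by Fact 1, the nodes of $G$ can be partitioned into large sets $Y$ and $Y'$. Since $G$ is connected and bridgeless, there are distinct edges $pp'$ and $qq'$ with $p,q\in Y$ and $p',q'\in Y'$. By symmetry, assume $p\ne q$, and take $S$ and $Z$ in $Y$ from the claim.

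Some $k$-copy in $Y'$ has a branch set $S'$ containing both $p'$ and $q'$. This follows from Fact 1 if $p'=q'$, and otherwise from merging the two sets given by the claim. Now $S,S',Z$ are pairwise adjacent, and Fact 2 gives a contradiction.

By Fact 3, we can delete at most $w+1$ nodes so that no remaining component contains three disjoint $k$-sets. Within each component, at most $2(w+1)$ further nodes meet all $k$-sets. Applying (B3) twice, and then the induction hypothesis, gives
$$\operatorname{bd}(G)\le(w+1)+2(w+1)+3(w+1)k=3(w+1)(k+1).\qquad∎$$

*Proof of Theorem 1.* The upper bound follows from Proposition 1. Put $t=\tau(G)\le N(G)$. By Lemma 3 and the proof of Proposition 2, no tower of height $t$ is a minor of $G$. Lemma 5 therefore gives
$$\operatorname{bd}(G)\le3(\operatorname{tw}(G)+1)\,t.$$
By Lemma 3 and the proof of Proposition 3, $G$ has no grid minor of side $12(t+1)$. A graph with no $\ell$-by-$\ell$ grid minor has tree-width $O(\ell^9\operatorname{polylog}\ell)$ [12]. Hence $\operatorname{tw}(G)=O(t^{10})$ and $\operatorname{bd}(G)=O(t^{11})$. ∎

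*Proof of Corollary 1.* The three nonconstant lower bounds come from triangle chains, grids and complete graphs. For the upper bounds, we bound the bridge-depth. It is always at most $n$.

If $\mathcal G$ omits some graph, then each $n$-node member has a set of $O(\sqrt n)$ nodes whose removal leaves components of at most $2n/3$ nodes [13]. Recursion with (B3) gives bridge-depth $O(\sqrt n)$.

If $\mathcal G$ omits a planar graph, then its tree-width is bounded [11]. The same recursion, with separators of bounded size, gives $O(\log n)$.

Finally, suppose that $\mathcal G$ omits the chain with $k$ triangles. This chain is planar, so the tree-width is again bounded. By induction on the height, every node of a height-$k$ tower is at distance at least $k$ from some node. A shortest path of length $k$, together with the triangles on its edges, is the omitted chain. So $\mathcal G$ contains no tower of height $k$, and Lemma 5 bounds its bridge-depth. ∎

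The table is unchanged if subgraphs with an FVS of fixed size $f$ are allowed. Conditioning on the FVS writes their covariance as a padded forest covariance plus $f$ matrices of rank one. Each term is 1-separable, so the proof of Lemma 2 shows that at least $\tau(G)/(f+1)$ iterations are needed.

## 7 Conclusion

A class of graphs can be sampled with a bounded number of tree corrections, uniformly in the parameters, exactly when it has bounded bridge-depth. The correction number equals the bridge-depth on towers. The two are within a constant factor at bounded tree-width, and they are polynomially related on all graphs.

These are worst-case statements, and they do not conflict with the fast convergence observed in [1] for random parameters. Our hard models on grids are polynomially conditioned, while those on towers use widely separated scales. We do not claim that the exponent $11$ is sharp. Whether $N(G)=\Theta(\operatorname{bd}(G))$ for all graphs remains open.
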